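# Lower bounds on the vertex complexity of parametric global minimum cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** Let an undirected graph on $n$ nodes carry a fixed number $k\ge2$ of nonnegative edge cost functions. The minimum cut value for their weighted sum is a piecewise linear function of $k-1$ parameters, and is known to have $O(n^{k+1})$ facets. We study its number of vertices, which bounds from below the work needed to construct it explicitly. We show that there can be $\Omega(n^{5k/4-O(k/\log k)})$ vertices, using integer costs of $O(n\log n)$ bits. For large $k$, this exceeds both the largest possible number of facets and the largest number of vertices attainable with polynomially bounded integer costs. For the latter costs we construct graphs with $\Omega(n^{k-1})$ vertices, which is optimal up to a polylogarithmic factor when $k$ is odd. For arbitrary nonnegative costs we give an upper bound of $O(n^{2k}\log^k n)$. The main lower bound also applies to the number of minimum cut queries that a deterministic algorithm needs just to list the facets, if it has no other access to the costs.

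**Keywords** Parametric optimization · Multiobjective optimization · Global minimum cut · Lower bounds

**Mathematics Subject Classification** 90C31 · 90C29 · 05C40 · 52B05

## 1 Introduction

We consider how complicated the global minimum cut value of a graph can be as a function of several parameters. Let $G=(V,E)$ be an undirected graph with $n$ nodes, and let $c^1,\dots,c^k$ be nonnegative cost functions, or *criteria*, on $E$. A *cut* is a nonempty proper subset $X$ of $V$, identified with its complement. Its cost $c^j(X)$ is the total $c^j$-cost of the edges that it crosses, and its *cost vector* is $c(X)=(c^1(X),\dots,c^k(X))$. An *instance* is such a graph in which every $c^j(X)$ is positive. Throughout, $k\ge 2$ is fixed, $d=k-1$, and hidden multiplicative constants may depend on $k$.

For $\mu\in\mathbb R^d_{>0}$ let
$$c_\mu(X)=\sum_{j=1}^d\mu_jc^j(X)+c^k(X),\qquad c^*(\mu)=\min_X c_\mu(X).$$
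The function $c^*$ is concave, and its linear pieces are its *facets*. A point $\mu\in\mathbb R^d_{>0}$ is a *vertex* of $c^*$ if it is the only point of $\mathbb R^d$ at which all the cuts that are minimum for $c_\mu$ have equal cost. Equivalently, their cost vectors affinely span a hyperplane of $\mathbb R^k$. We reserve "node" for elements of $V$. Let $\Phi_k(n)$ and $\Psi_k(n)$ be the largest numbers of facets and of vertices, respectively, over all instances with at most $n$ nodes.

Earlier work has concentrated on facets and on counting cuts. For minimum $s$-$t$ cuts, one parameter already allows exponentially many facets [4, 13]. For global cuts, Mulmuley [13] obtained a weakly polynomial bound with one parameter. Aissi, Mahjoub, McCormick and Queyranne [1] proved the bound $O(|E|^kn^2\log^{k-1}n)$ for every fixed $k$, and asked for nontrivial lower bounds. Karger [10] reduced the upper bound to $O(n^{k+1})$ and gave examples with $\Omega(n^{k/2})$ parametric minimum cuts. For the larger family of Pareto optimal cuts, Beideman, Chandrasekaran and Xu [3] proved bounds of $O(n^{3k-1})$ and $\Omega(n^k)$. Multicriteria algorithms have recently been extended to hypergraphs of arbitrary rank [5] and to certain matroids [6].

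Facets are only part of the description of $c^*$. The standard method for constructing a parametric function evaluates it at every vertex [8]. In [1, Theorem 11(ii)] the vertices are estimated by applying the Upper Bound Theorem to the facets. This gives a running time whose exponent is quadratic in $k$, and later algorithms [2] were designed to avoid constructing $c^*$. In the other direction, a star whose edge cost vectors form a cyclic polytope gives $\Omega(n^{\lfloor k/2\rfloor})$ vertices. We know of no earlier lower bound with exponent above $k/2+O(1)$. One might therefore hope that the vertices, like the facets, number only $n^{k+O(1)}$.

Our main result, Theorem 8, rules this out. There is an absolute constant $C$ such that
$$\Psi_k(n)=\Omega\big(n^{5k/4-Ck/\log k}\big).$$
With polynomially bounded integer costs there are only $O(n^k\log^kn)$ vertices. So, for large $k$, a strongly polynomial bound on the number of vertices must have a larger exponent than a bound for small costs. All our lower bounds use graphs, and hence also hold for the bounded-rank hypergraphs of [1].

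Section 2 gives the upper bounds against which the constructions should be measured. Section 3 obtains $\Omega(n^{k-1})$ vertices with small integer costs. Section 4 shows that one extra criterion turns facets into vertices at a gain of $\Omega(n^{\lfloor k/2\rfloor-3})$, whatever the true order of the number of facets may be. Section 5 proves the main result, and Sect. 6 draws its consequence for algorithms. A counting argument about spanning forests is deferred to the Appendix.

## 2 Upper bounds from approximate minimum cuts

We use two classical facts.

- A graph with nonnegative costs and positive minimum cut value has $O(n^2)$ cuts of cost at most $5/4$ times the minimum [14].
- The convex hull of $N$ points in $\mathbb R^k$ has $O(N^{\lfloor k/2\rfloor})$ faces [12].

As in [1, 13], we divide the parameter space into regions, in each of which all minimum cuts are approximately minimum for a single cost function. We then apply the second fact to each region separately.

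**Theorem 1** *For fixed $k\ge2$, every instance has $O(n^{2\lfloor k/2\rfloor}(n\log n)^k)$ vertices. If its costs are integers of size at most $W$, then it has $O(n^{2\lfloor k/2\rfloor}\log^k(nW))$ vertices.*

*Proof* Let $L_j$ be the set of integer powers $r$ of $1.1$ such that $1/(10k)\le r\,c^j(Y)\le1$ for some cut $Y$. Fix a maximum spanning tree for $c^j$. The largest $c^j$-cost of an edge crossed by $Y$ equals the cost $w$ of some tree edge, and $w\le c^j(Y)\le n^2w$. Hence $|L_j|=O(n\log n)$. In the integer case $1\le c^j(Y)\le n^2W$, so also $|L_j|=O(\log(nW))$.

Given a vertex $\mu$, put $\lambda=(\mu,1)/c^*(\mu)$. Let $\nu_j$ be the largest element of $L_j\cup\{0\}$ not exceeding $\lambda_j$. For a cut $Y$ put $y_j=\min\{1,\lambda_jc^j(Y)\}$. We claim that
$$\nu_jc^j(Y)\ge \frac{y_j}{1.1}-\frac1{10k}.\tag{1}$$
Indeed, let $r$ be the largest power of $1.1$ with $r\,c^j(Y)\le y_j$. Then $r\le\lambda_j$ and $r\,c^j(Y)>y_j/1.1$. If $r\,c^j(Y)\ge1/(10k)$, then $r\in L_j$ and $\nu_j\ge r$. Otherwise the right side of (1) is negative.

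Since $\sum_jy_j\ge1$, summing (1) gives $\langle\nu,c(Y)\rangle>4/5$ for every cut $Y$. A minimum cut $X$ at $\mu$ has $\langle\nu,c(X)\rangle\le1$. It is therefore one of the $O(n^2)$ cuts within a factor $5/4$ of the minimum for $\sum_j\nu_jc^j$.

Let $P_\nu$ be the convex hull of the cost vectors of these cuts. The hyperplane $\langle\lambda,\cdot\rangle=1$ is spanned by a $(k-1)$-dimensional face of $P_\nu$, and it determines $\mu$. Thus each of the at most $\prod_j(|L_j|+1)$ vectors $\nu$ accounts for $O(n^{2\lfloor k/2\rfloor})$ vertices. $\square$

## 3 Minimum cuts with small integer costs

Our first construction uses cycles with chords. A cut through two edges of a cycle encodes a number $Qi+j$, with one slow and one fast digit, in the spirit of the $s$-$t$ cut examples in [4, 13]. One parameter selects this number. A second keeps the unwanted cuts of the cycle expensive and creates a tie with the other cycles.

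**Theorem 2** *For fixed $k\ge2$, there are instances with at most $n$ nodes, positive integer costs of size $O(n^{10})$, and $\Omega(n^{k-1})$ vertices. For $k=3$ these instances also have $\Omega(n^2)$ facets.*

*Proof* Let $q\ge2$, $Q=16q^2$ and $R=4Qq^2$, and let $K$ be a large integer chosen below. We first define edge costs that are affine in $d$ variables, and convert them to $k$ criteria at the end. The *excess* of a cut is its cost minus $2K$.

A *block* has two variables $x,y$ of its own. It consists of a cycle
$$u_0,u_1,\dots,u_q=v_0,v_1,\dots,v_q=u_0$$
together with all chords $u_av_b$, $1\le a,b\le q-1$. Each chord costs $Q$. The edge $u_{i-1}u_i$ costs $K+\alpha_i$ and the edge $v_{j-1}v_j$ costs $K+\beta_j$, where
$$\begin{aligned}
\alpha_i&=y-2Qix+Q^2i^2+Q(q+1)i-Q(q^2+1)-R,\\
\beta_j&=-2jx+j^2+Q(q+1)j+R.
\end{aligned}$$
The cut through these two cycle edges crosses $(q-i)(q-j)+(i-1)(j-1)$ chords. Its excess is therefore
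$$y-2xz+z^2,\qquad\text{where } z=Qi+j.\tag{2}$$

Choose $z_0=Qi_0+j_0$ with $1\le i_0\le q$ and $1\le j_0<q$, and a level $b\in[-q^2,0]$. Set
$$x=z_0+\tfrac12,\qquad y=z_0(z_0+1)+b.\tag{3}$$
The cuts of the block that cross exactly two cycle edges are of three kinds.

*Case 1. One edge on each half of the cycle.* By (2), the excess is $b+(z-z_0)(z-z_0-1)$. This is at least $b$, with equality exactly for $(i_0,j_0)$ and $(i_0,j_0+1)$.

*Case 2. Two edges on the $v$-half.* Since $x\le2Qq$, we have $2jx\le R$. So every $\beta_j$ is positive and the excess is greater than $b$.

*Case 3. Two edges on the $u$-half.* We have
$$\alpha_i\ge b+(Qi-z_0)(Qi-z_0-1)-5Qq^2.$$
The product is nonnegative, and for $i\ne i_0$ it is at least $(Q-q)^2\ge14Qq^2$. So the excess is at least $2b+4Qq^2>b$.

Now join $\lfloor d/2\rfloor$ blocks and one *tail* at a common node.

- If $d$ is even, the tail is a single edge of cost $2K$, and we take $b=0$.
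- If $d$ is odd, the tail is a path with edge costs $2K+h^2-2h\theta$, $h=1,\dots,q$, where $\theta$ is the remaining variable. We choose $\theta=h_0+\frac12$ with $1\le h_0<q$. Then exactly two tail edges attain the least excess, and we take $b=-h_0(h_0+1)$ to be that excess.

Choosing $z_0$ independently in each block and using (3), we obtain $\Omega(q^d)$ points of $\mathbb R^d_{>0}$.

These points lie in the interior of a simplex $\Delta$ whose corners have integer coordinates of size $O(q^6)$. Choose $K=O(q^{10})$ to exceed, everywhere on $\Delta$, the sum over all edges of the absolute values of the parts of their costs not involving $K$. All edge costs are then positive on $\Delta$.

Consider a cut that crosses at least four cycle edges, or two tail edges, or a tail edge and a cycle. It costs more than $3K$, so it is not minimum. At each chosen point, the minimum cuts are therefore exactly the $k$ cuts of excess $b$ found above. The ties inside the blocks determine each $x$, and the tie inside the tail determines $\theta$. The ties between the blocks and the tail then determine each $y$.

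Finally, let $c^1,\dots,c^k$ be the edge costs at the $k$ corners of $\Delta$. They are positive integers of size $O(q^{10})$. Up to scaling, their positive combinations are the costs at the interior points of $\Delta$. Hence the chosen points give distinct vertices, and the graph has $O(q)$ nodes.

At each of these vertices the $k$ minimum cuts have affinely independent cost vectors, so each of them defines a facet. For $k=3$ this applies to all $q^2$ cuts in (2). $\square$

Together with Theorem 1 this gives:

**Corollary 3** *Let $k\ge3$ be fixed and odd. For integer costs bounded by a fixed polynomial of degree at least 11 in $n$, the largest number of vertices is $n^{k-1}$, up to a factor $O(\log^kn)$.*

## 4 From facets to vertices

By Theorem 1, an instance with many more than $n^k$ vertices must use many different scales of cost. We describe such scales combinatorially.

An *ordered network* is a multigraph $H$ whose edges are partitioned into *colors*, with the edges of color $j$ listed in a fixed order $e^j_1,e^j_2,\dots$. A *position* $\tau$ selects one edge $e^j_{\tau_j}$ of each color. The selected edges are *current*, and the edges $e^j_i$ with $i<\tau_j$ are *past*. Let $H_\tau$ be the spanning subgraph formed by the past edges.

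Given terminals $s$ and $t$, we call $\tau$ *critical* if $H_\tau$ has exactly two components, $S_\tau\ni s$ and $T_\tau\ni t$, and every current edge joins them. Note that $S_\tau$ determines $\tau$, since $e^j_{\tau_j}$ is the first edge of color $j$ leaving $S_\tau$.

The next lemma uses each parameter twice. Its order of magnitude selects a current edge, and its remaining digits help to select an edge on an $s$-$t$ path. To read these digits at every scale we attach each edge of $H$ to the path. A mirror image of $H$ cancels the effect of the past edges. As a result, the facets of one cyclic polytope [9] reappear as vertices of $c^*$ at a constant fraction of all critical positions.

**Lemma 4** *Let $H$ be an ordered network with $d=k-1$ colors, at most $n$ nodes, at most $n$ edges of each color, and $N\ge1$ critical positions. Then there is an instance with $k$ criteria, at most $3n$ nodes, integer costs of $O(n\log n)$ bits, and at least*
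$$2^{-d}N\binom{\lfloor (n-1)/2\rfloor}{\lfloor k/2\rfloor}$$
*vertices.*

*Proof* Orient the edges of $H$. For a critical $\tau$, let $\sigma_\tau(e)$ be $1$ if $e$ points from $S_\tau$ to $T_\tau$, $-1$ if it points from $T_\tau$ to $S_\tau$, and $0$ otherwise. Under a uniformly random orientation, the condition
$$\sigma_\tau(e^j_{\tau_j})=(-1)^{d-j}\qquad(j=1,\dots,d)\tag{4}$$
has probability $2^{-d}$. Fix an orientation for which at least $2^{-d}N$ critical positions satisfy (4).

*The graph.* Put
$$D=(n+1)^k,\qquad P=9dD,\qquad\Lambda=3P,\qquad\varepsilon=\Lambda^{-n}/D.$$
Take $H$ and a second copy $\bar H$, in which node $a$ is called $\bar a$. Identify $\bar s$ with $t$ and $\bar t$ with $s$. Add a path $s=w_0,w_1,\dots,w_n=t$ with new interior nodes. All costs not specified below are zero.

1. Both copies of $e^j_i$ have $c^j$-cost $\Lambda^{-i}$.
2. The path edge $w_{h-1}w_h$ has $c^k$-cost $P+\varepsilon h^k$.
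3. For each edge $e^j_i$, directed from $a$ to $b$, and each $g=1,\dots,n-1$, add two *links* $aw_g$ and $\bar bw_g$. Each has $c^j$-cost $\frac12\varepsilon\Lambda^{-i}\big((g+1)^j-g^j\big)$.

The graph has at most $3n$ nodes. We may merge parallel edges and discard loops without changing any cut cost.

*The candidate cuts.* Fix a critical $\tau$ satisfying (4). The past edges of the two copies form two components, and the one containing $s$ is $U=S_\tau\cup\bar T_\tau$. For $h=1,\dots,n$ let
$$X_h=U\cup\{w_1,\dots,w_{h-1}\}.$$
Consider the links of an edge $e=e^j_i$ directed from $a$ to $b$.

- If $\sigma_\tau(e)=0$, exactly one of $a,\bar b$ lies in $U$. So $X_h$ crosses exactly one link of each pair, whatever $h$ is.
- If $\sigma_\tau(e)=1$, both lie in $U$, and the links contribute $\varepsilon\Lambda^{-i}(n^j-h^j)$ to $c^j(X_h)$.
- If $\sigma_\tau(e)=-1$, neither lies in $U$, and the links contribute $\varepsilon\Lambda^{-i}(h^j-1)$.

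Therefore, for every $\mu$,
$$c_\mu(X_h)=C_\tau(\mu)+\varepsilon\Big(h^k-\sum_{j=1}^d\mu_j\omega_jh^j\Big),\qquad \omega_j=\sum_i\sigma_\tau(e^j_i)\Lambda^{-i},\tag{5}$$
where $C_\tau(\mu)$ does not depend on $h$. Past edges have $\sigma_\tau=0$, and $\Lambda\ge3$. So (4) shows that $\omega_j$ has sign $(-1)^{d-j}$ and that $\frac12\le\Lambda^{\tau_j}|\omega_j|\le\frac32$.

*The parameters.* Let $Z\subseteq\{1,\dots,n\}$ be a union of $\lfloor k/2\rfloor$ of the pairs $\{2,3\},\{4,5\},\dots$, together with $1$ if $k$ is odd. The polynomial
$$f_Z(h)=\prod_{z\in Z}(h-z)=h^k+\sum_{j=0}^d(-1)^{k-j}x_jh^j$$
is nonnegative on $\{1,\dots,n\}$ and vanishes exactly on $Z$. Its coefficients satisfy $1\le x_j\le D$. Set $\mu_j=x_j/|\omega_j|$. The polynomial in (5) then differs from $f_Z$ by a constant, and
$$\tfrac23\le\mu_j\Lambda^{-\tau_j}\le2D.\tag{6}$$

*The minimum cuts.* By (6), each past edge has $c_\mu$-cost at least $\frac23\Lambda=2P$. The other edges of $H$ and $\bar H$ have total cost at most $2d\cdot2D\cdot\frac32=6dD$. The links have total cost at most $d\cdot2D\Lambda^n\cdot\varepsilon\cdot\frac12\cdot D=dD$. Hence
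$$c_\mu(X_h)\le P+1+7dD<2P.$$

A minimum cut therefore crosses no past edge and at most one path edge. It separates $s$ from $t$, because otherwise one side would consist of interior path nodes and it would cross two path edges. So it is one of the $X_h$. By (5), the minimum cuts are exactly the $X_h$ with $h\in Z$.

Suppose that these $k$ cuts also have equal costs at $\mu'$. The corresponding monic polynomial of degree $k$ in (5) is then constant on $Z$, so it differs from $f_Z$ by a constant. This forces $\mu'=\mu$, and thus $\mu$ is a vertex. Its minimum cuts determine $S_\tau$ and $Z$, so distinct pairs $(\tau,Z)$ give distinct vertices. This is the required count.

*Positive integer costs.* Replace each $c^j$ by $c^j+\eta\sum_{i=1}^kc^i$, where $\eta=1/(4kD\Lambda^n)$. Since the graph is connected, every cut now has positive cost in every criterion. The change acts as an invertible linear map on cost vectors.

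The old combination with coefficients $\lambda=(\mu,1)$ equals the new one with coefficients
$$\lambda_j-\frac{\eta}{1+k\eta}\sum_i\lambda_i.$$
These are positive, because $1\le\lambda_i\le2D\Lambda^n$ for all $i$. So all the vertices found above survive. Clearing denominators gives integers of $O(n\log n)$ bits. $\square$

Karger's random interleaving argument [10] extracts an ordered network from any instance. Lemma 4 therefore converts every lower bound on facets into one on vertices.

**Theorem 5** *For fixed $k\ge3$,*
$$\Psi_k(3n)=\Omega\big(\Phi_{k-1}(n)\,n^{\lfloor k/2\rfloor-3}\big).$$

*Proof* Take an instance with $d=k-1$ criteria, at most $n$ nodes and $\Phi=\Phi_d(n)$ facets, and choose one cut defining each facet. Replace each edge $e$ by parallel copies, one of color $j$ for each $j$ with $c^j(e)>0$. Give that copy an independent exponential clock of rate $c^j(e)$, and order each color by its clocks.

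A chosen cut $X$ is minimum for some positive combination $\sum_j\lambda_jc^j$. Divide the clocks of color $j$ by $\lambda_j$, which preserves the order within each color. Contract edges in the order of the rescaled clocks until two nodes remain. This is the random contraction algorithm for $\sum_j\lambda_jc^j$, which returns any given minimum cut with probability at least $\binom n2^{-1}$ [11]. Consequently there is an outcome of the clocks in which, for at least $\Phi/n^2$ chosen cuts $X$, some union of initial segments of the colors has components $X$ and $V\setminus X$.

Delete every edge whose ends are connected by earlier edges of its own color. This preserves the components of all initial segments. It also leaves a spanning tree in each color, since all cut costs are positive.

For each of the cuts $X$ above, let $\tau$ select the first edge of each color that $X$ crosses. Then $H_\tau$ has components $X$ and $V\setminus X$. Fix a node $s$. Some node $t$ is separated from $s$ by at least a fraction $1/n$ of these cuts. With these terminals there are at least $\Phi/n^3$ critical positions, and Lemma 4 applies. $\square$

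## 5 Larger bounds for arbitrary nonnegative costs

With $n^{k/2}$ critical positions, Lemma 4 yields at most about $n^k$ vertices. To go further we build ordered networks recursively. The seed is a graph whose edges can be exchanged in many different orders.

A *$p$-switch* is a multigraph $\Gamma$ with three distinct terminals $o,u,v$, whose edges are partitioned into two sets $A$ and $B$ of size $p$. Put $r_i=u$ for even $i$ and $r_i=v$ for odd $i$. A *schedule* is a pair of orderings $(a_1,\dots,a_p)$ of $A$ and $(b_1,\dots,b_p)$ of $B$ such that, for every $i=1,\dots,p$:

1. the set $E_i=\{a_1,\dots,a_{i-1},b_{i+1},\dots,b_p\}$ is a spanning forest with three components, each containing one terminal;
2. $b_i$ joins the components of $o$ and $r_{i-1}$, and $a_i$ joins those of $o$ and $r_i$.

Thus each exchange of $b_i$ for $a_i$ moves $o$ from the side of $u$ to the side of $v$, or back.

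Suppose that $\Gamma$ has a schedule. Then it has $p+2$ nodes. Moreover, each of $A$ and $B$ is a spanning forest with two components, one containing $u$ and the other $v$. Root these components at $u$ and $v$. Each of the remaining nodes $x_1,\dots,x_p$ then has a parent $\pi_A(x_i)$ in $A$ and a parent $\pi_B(x_i)$ in $B$.

**Lemma 6** *There is an absolute constant $\kappa>0$ such that, for all sufficiently large $p$, some $p$-switch has at least $(\kappa p^{3/2})^p$ schedules.*

The proof is in the Appendix.

The next lemma runs the $p$ steps of a schedule in $p$ copies of a network. The copies are wired together so that their current edges form $\Gamma$ again, whichever schedule was used. We can then choose a new schedule and repeat.

**Lemma 7** *If a $p$-switch has $M\ge1$ schedules, then for every $\ell\ge1$ there is an ordered network with $2p$ colors, $p^\ell$ edges of each color, at most $(p+2)p^\ell$ nodes, and at least $M^\ell$ critical positions.*

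*Proof* We use networks with $p$ *$A$-colors*, $p$ *$B$-colors*, and $p+2$ distinguished nodes, called *ports* and labelled by the nodes of the switch $\Gamma$. Call a position $\tau$ *regular* if

- each component of $H_\tau$ contains exactly one port, and
- contracting each component to its port turns the current edges of the $A$-colors into $A$, and those of the $B$-colors into $B$.

At a regular position, each color thus *represents* an edge of $\Gamma$. The switch itself, with one color per edge, is such a network, and its only position is regular.

Given such a network $H$, take disjoint copies $H^1,\dots,H^p$. Order the edges of each color first by their order in $H$. Break ties by decreasing copy number for the $A$-colors, and by increasing copy number for the $B$-colors.

A regular position $\tau$ of $H$ and a schedule define a position $\tau'$ of this union. If a color represents $a_i$ or $b_i$, its new current edge is the copy in $H^i$ of its old current edge. From $\tau'$ we can recover $\tau$ and then the schedule, so distinct choices give distinct positions.

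By the tie-breaking rule, the past edges in $H^i$ are those of $H_\tau$, together with the edges representing $a_g$ for $g<i$ and $b_g$ for $g>i$. These additional edges represent exactly $E_i$. The definition of a schedule now gives:

$(*)$ The past edges split $H^i$ into three components, each containing one of its ports $o,u,v$. The copy $H^i$ has exactly two current edges. One has an $A$-color and joins the components of $o$ and $r_i$. The other has a $B$-color and joins the components of $o$ and $r_{i-1}$.

We glue the copies in one of two ways, neither of which depends on $\tau$ or on the schedule.

*Recursive gluing.* Take a new set of ports. For each $i$, identify the ports $o$, $r_i$ and $r_{i-1}$ of $H^i$ with the new ports $x_i$, $\pi_A(x_i)$ and $\pi_B(x_i)$, respectively. Each of the $3p$ components in $(*)$ is attached to exactly one new port. So every component of past edges contains exactly one new port. After contraction, the current edges are the edges $x_i\pi_A(x_i)$, which form $A$, and the edges $x_i\pi_B(x_i)$, which form $B$. Hence $\tau'$ is regular.

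*Final gluing.* Identify all copies of the port $o$ to form $s$, and all copies of the ports $u$ and $v$ to form $t$. By $(*)$, the position $\tau'$ is critical.

Starting from $\Gamma$, perform $\ell-1$ rounds with recursive gluing and one round with final gluing. This produces at least $M^\ell$ critical positions and $p^\ell$ edges of each color. A round turns a network with $m$ nodes into one with at most $p(m-3)+p+2\le pm$ nodes, which gives the stated size. $\square$

**Theorem 8** *There is an absolute constant $C$ such that, for every fixed $k\ge2$,*
$$\Psi_k(n)=\Omega\big(n^{5k/4-Ck/\log k}\big).$$
*The bound is attained by instances with integer costs of $O(n\log n)$ bits.*

*Proof* By Theorem 2, any finite set of values of $k$ is covered by enlarging $C$. So assume that $p=\lfloor (k-1)/2\rfloor$ is large enough for Lemma 6, and take a $p$-switch with $M\ge(\kappa p^{3/2})^p$ schedules.

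Let $\ell$ be the largest integer with $m=(p+2)p^\ell\le n/3$, so that $p^\ell=\Theta(n)$. Lemma 7 gives a network with $2p$ colors and at least $M^\ell=\Omega(n^{\log_pM})$ critical positions. If $k-1=2p+1$, add a color consisting of a single edge $st$, which preserves all critical positions.

Now apply Lemma 4 with $m$ in place of $n$. The resulting instance has at most $n$ nodes and $\Omega(n^{\log_pM+\lfloor k/2\rfloor})$ vertices. Its exponent satisfies
$$\log_pM+\lfloor k/2\rfloor\ \ge\ \frac{3p}2+\frac{p\log\kappa}{\log p}+\frac{k-1}2\ \ge\ \frac{5k}4-2-\frac{p\,|\log\kappa|}{\log p}.$$
The result follows. $\square$

For large $k$, large costs cannot be avoided here. By Theorem 1, integer instances with this many vertices must have costs of $\Omega(n^{1/4-C/\log k})$ bits.

## 6 Algorithms

Theorem 8 bounds from below the running time of every algorithm that outputs the vertices of $c^*$. For the method used in [1, Sect. 5], it remains an obstacle even if only the facets are wanted. A *probe* at a parameter vector $\mu\ge0$ returns a minimum cut for $c_\mu$ and its cost vector. We adapt a standard adversary argument for probing polytopes [7].

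**Corollary 9** *Fix $k\ge2$. A deterministic algorithm that accesses the costs only through probes, and lists the facets of every instance, needs $\Omega(n^{5k/4-Ck/\log k})$ probes on some instance with at most $n$ nodes.*

*Proof* Take an instance with at most $n-1$ nodes and $\Psi_k(n-1)$ vertices. Attach a pendant edge that costs more than every existing cut in every criterion. This does not change $c^*$.

Suppose that the algorithm does not probe some vertex $\mu$. Let $g$ be the average cost vector of the minimum cuts at $\mu$. At any $\mu'\ne\mu$ these cuts do not all have the same cost, so $\langle(\mu',1),g\rangle>c^*(\mu')$.

Now give the pendant edge the cost vector $(1-\eta)g$. For small enough $\eta>0$, the answers to the finitely many probes remain valid. But the pendant edge is now the unique minimum cut at $\mu$, so it defines a facet that the algorithm omits. Hence every vertex must be probed, and Theorem 8 applies. $\square$

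## 7 Conclusion

For large fixed $k$, the parametric global minimum cut function can have many more vertices than the $O(n^{k+1})$ bound on its facets would suggest. Neither listing its vertices nor finding its facets by deterministic probing can be done in $n^{k+O(1)}$ steps. With polynomially bounded integer costs and odd $k$, the worst-case number of vertices is $n^{k-1}$ up to logarithmic factors.

We have not determined the exponent for arbitrary costs, which our results place between $5k/4-O(k/\log k)$ and $2k$. We have also not optimized the constant in Lemma 6, so Theorem 8 improves on Theorem 2 only when $k$ is large. Theorem 5 suggests the following question.

**Open Problem** Is $\Psi_k(n)=O\big(\Phi_k(n)\,n^{k/2+o(k)}\big)$?

## Appendix

In this Appendix we prove Lemma 6. We first find many walks of length $p$ among spanning forests of a complete graph. We then show that many of these walks use the same edges in different orders. All hidden constants here are absolute.

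*Proof of Lemma 6* Fix three nodes $o,u,v$ of the complete graph $K_p$. Call a spanning forest *balanced* if each of its components has at least $p/4$ nodes. Let $\mathcal T$ be the set of balanced forests with three components, containing $o$, $u$ and $v$ respectively. Let $\mathcal F$ be the set of balanced forests with two components, containing $u$ and $v$ respectively. Split $\mathcal F$ into $\mathcal F_u$ and $\mathcal F_v$, according to whether $o$ lies with $u$ or with $v$.

*Counting walks.* Let $r\in\{2,3\}$. By Cayley's formula, the number of spanning forests whose components have $r$ prescribed roots and sizes $n_1,\dots,n_r$ is
$$(p-r)!\prod_{i=1}^r\frac{n_i^{n_i-2}}{(n_i-1)!}=(p-r)!\prod_{i=1}^r\frac{n_i^{n_i-1}}{n_i!}.$$
When all $n_i\ge p/4$, Stirling's formula shows that this is $\Theta((p-r)!\,e^pp^{-3r/2})$. There are $\Theta(p^{r-1})$ such size vectors. Hence
$$|\mathcal T|=\Theta\big((p-3)!\,e^pp^{-5/2}\big),\qquad|\mathcal F|=\Theta\big((p-2)!\,e^pp^{-2}\big),$$
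and so $|\mathcal T|=\Theta(p^{-3/2}|\mathcal F|)$.

Form a bipartite graph by joining $F\in\mathcal F_u$ to $F'\in\mathcal F_v$ whenever $F\cap F'\in\mathcal T$. Each $T\in\mathcal T$ is the intersection of at least $(p/4)^4$ such pairs. Indeed, we may add any edge between the components of $o$ and $u$ to get $F$, and any edge between those of $o$ and $v$ to get $F'$. The bipartite graph thus has $\Omega(p^{5/2}|\mathcal F|)$ edges.

Repeatedly removing forests of low degree leaves a nonempty subgraph of minimum degree at least $\kappa_0p^{5/2}$, for an absolute constant $\kappa_0>0$. Fix $F_0\in\mathcal F_u$ in this subgraph. There are at least $(\kappa_0p^{5/2})^p$ walks $F_0,F_1,\dots,F_p$.

For such a walk put $T_i=F_{i-1}\cap F_i$. Step $i$ deletes one edge, which joins the components of $o$ and $r_{i-1}$ in $T_i$. It also inserts one edge, which joins the components of $o$ and $r_i$.

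*Grouping walks.* A *stay* of an edge of $K_p$ is a maximal run of consecutive forests of the walk that contain it. We call a stay

- *permanent* if it contains both $F_0$ and $F_p$;
- *initial* if it contains $F_0$ but not $F_p$;
- *final* if it contains $F_p$ but not $F_0$;
- *transient* if it contains neither.

Here $F_0$ and $F_p$ mean the first and last terms of the walk. The *signature* of a walk consists of the set of edges with an initial stay, and the multiset of the $p$ inserted edges, each marked as final or transient. There are $p(p-1)$ possible marked edges, so the number of signatures is at most
$$2^p\binom{p(p-1)+p-1}{p}\le(2ep)^p.$$
Some signature is therefore shared by at least $(\kappa p^{3/2})^p$ walks, where $\kappa=\kappa_0/(2e)$. Fix this signature.

*The switch.* Build a multigraph $\Gamma^+$, starting from the nodes of $K_p$. For each stay of an edge $xy$, add

- an unlabelled edge $xy$, if the stay is permanent;
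- a $B$-edge $xy$, if it is initial;
- an $A$-edge $xy$, if it is final;
- a new node $z$, an $A$-edge $xz$ and a $B$-edge $zy$, if it is transient, where $x$ is the smaller end in a fixed order of the nodes.

This multigraph depends only on $F_0$ and the signature. It has one $A$-edge for each insertion and one $B$-edge for each deletion, so $|A|=|B|=p$.

Take a walk with the fixed signature, and match its stays with the corresponding parts of $\Gamma^+$. Let $a_i$ be the $A$-edge of the stay begun at step $i$, and let $b_i$ be the $B$-edge of the stay ended at step $i$. These orderings determine the walk.

Consider a transient stay begun at step $g$ and ended at step $h>g$. Its $A$-edge lies in $E_i$ exactly when $i>g$, and its $B$-edge exactly when $i<h$. So at least one of them always lies in $E_i$. Both do exactly when $g<i<h$, which is when the stay contributes an edge to $T_i$. It follows that $E_i$, together with the unlabelled edges, is obtained from $T_i$ by subdividing edges and attaching leaves. It is therefore a spanning forest of $\Gamma^+$ with three components, each containing one terminal.

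For $i=g$, the node $z$ of this stay is a leaf attached to $y$. For $i=h$, it is a leaf attached to $x$. Hence in every case $a_i$ and $b_i$ join the same components as the edges inserted and deleted at step $i$.

Finally, contract the unlabelled edges to obtain $\Gamma$. These edges belong to every $T_i$, so the terminals remain distinct and both conditions in the definition of a schedule hold. Thus $\Gamma$ is a $p$-switch with at least $(\kappa p^{3/2})^p$ schedules. $\square$
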